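\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{set}[thm]{Setting}

\newcommand{\vip}{\vskip.2cm}
\newcommand{\e}{\varepsilon}
\newcommand{\rd}{{\mathbb{R}^d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ind}{{\bf 1}}

\begin{document}

\title[The optimal constant for the empirical measure]
{Mean Wasserstein error of the empirical measure:
the optimal constant for the maximum norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the maximum norm and in every sufficiently large dimension $d$, we find the exact value of the
best constant in the moment bound for the expected transport cost of order $p\geq 2$ between a
probability measure on $\mathbb{R}^d$ and its empirical measure. One formula covers the cases
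$p>d/2$, $p=d/2$ and $p<d/2$, and it does not involve the order of the moment. Equality is reached
by the uniform law on the vertices of a cube. For measures carried by a cube, the formula extends
to $p>1$ and fails for $p\leq 1$.
\end{abstract}

\subjclass[2010]{60F25, 65C05}
\keywords{Empirical measure, Optimal transportation, Sharp constant}
\maketitle

\section{Introduction}
Take a probability measure $\mu$ on $\rd$ and independent random variables $X_1,X_2,\dots$ with law
$\mu$, and write $\mu_N=N^{-1}\sum_{k=1}^N\delta_{X_k}$. Throughout, $|\cdot|$ is the maximum norm.
For $p>0$, we denote by $\cT_p(\mu,\mu')$ the infimum of $\int|x-y|^p\pi(\dd x,\dd y)$ over the
couplings $\pi$ of $\mu$ and $\mu'$. For $q\in(0,\infty]$, $\|\mu\|_q$ is the $L^q(\mu)$-norm of
$x\mapsto|x|$.

\vip
The study of $\E[\cT_p(\mu_N,\mu)]$ goes back to Dudley \cite{d} and Ajtai-Koml\'os-Tusn\'ady
\cite{akt}. Bounds valid for general laws are due, among others, to
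Dereich-Scheutzow-Schottstedt \cite{dss}, Boissard-Le Gouic \cite{blg}, Fournier-Guillin
\cite{fg}, Weed-Bach \cite{wb} and Lei \cite{l}; see \cite{dfm,j} for recent results in other
spaces. Put
$$
\gamma=\min\{p/d,1/2\}\qquad\hbox{and}\qquad q_*=p/(1-\gamma),
$$
so that $q_*=2p$ if $p\geq d/2$ and $q_*=dp/(d-p)$ otherwise. According to \cite{fg}, if $q>q_*$
and $p\neq d/2$, there is $C$, depending only on $d,p,q$, such that
\begin{equation}\label{FG}
\E[\cT_p(\mu_N,\mu)]\leq C\,\|\mu\|_q^p\,N^{-\gamma}\qquad\hbox{for all $\mu$ and all $N\geq1$.}
\end{equation}
For $p=d/2$, the bound of \cite{fg} has an additional factor $\log(1+N)$.

\vip
Kloeckner \cite{k} gave explicit values of $C$ for $p\leq1$ and $q=\infty$. The best general
explicit values we know of are those of Fournier \cite[Theorem 1]{f}. For the maximum norm, they
read $C=2^p\bar\kappa\,\bar\theta$, where
\begin{equation}\label{Fo}
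\bar\kappa=\frac{2^{d/2-1}}{1-2^{d/2-p}}\quad\hbox{if $p>\frac d2$},\qquad
\bar\kappa=\frac{2^{p-2p/d}(1-2^{-d/2})^{1-2p/d}}{1-2^{p-d/2}}\quad\hbox{if $p<\frac d2$},
\end{equation}
where $\bar\kappa$ grows like $\log N$ if $p=d/2$, and where the explicit factor
$\bar\theta\geq q/(q-q_*)$ accounts for the tails of $\mu$. Both authors discuss how far their
constants may be from the truth, see \cite[Remark 2.2]{k} and \cite[Section 2.7]{f}. Their lower
bounds come from laws with a uniform density and, for $p=1$, leave a gap of a factor about $4$ in
large dimension. The uniform density is also the subject of Talagrand \cite{t}, who found the
behaviour of the matching constant as $N\to\infty$ and then $d\to\infty$. In dimension one,
Cohen-Tegn\'er-Wiesel \cite{ctw} studied the laws maximizing the quantiles of $\cT_1(\mu_N,\mu)$
for large $N$.

\vip
Here we determine the smallest possible $C$ in \eqref{FG}. The answer is an identity, which holds
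in each dimension beyond some threshold, and this threshold does not depend on $p\geq 2$. The worst
case is a discrete law observed at a finite sample size.

\vip
Couplings built on nested partitions, and the splitting of $\rd$ into shells, are taken from
\cite{dss,blg,fg,wb,f}. On their own they cannot give an identity, since each level of the
partition adds a positive term. Our main new argument shows that these terms are compensated: mass
which is costly to move within its orthant is cheap to move to a neighbouring one.

\section{Main results}
\subsection{Basic notation}
Let $C_{d,p,q}\in(0,\infty]$ be the smallest constant for which \eqref{FG} holds. We use the same
definition, without any logarithm, when $p=d/2$. Let $\nu$ be the uniform law on $\{-1,1\}^d$, and
$$
\kappa_{d,p}=\max\{n^{\gamma}(1-2^{-d})^n : n=1,2,\dots\}.
$$
Using $1-2^{-d}\leq\exp(-2^{-d})$ on the one hand, and $n=\lceil\gamma2^d\rceil$ with
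$1-2^{-d}\geq\exp(-1/(2^d-1))$ on the other hand, we see that
\begin{equation}\label{kap}
(1-3\cdot2^{-d})(\gamma2^d/e)^\gamma\leq\kappa_{d,p}\leq(\gamma2^d/e)^\gamma .
\end{equation}
Given $d$ and $\e\in(0,1]$, we call $(p,q)$ {\it $\e$-admissible} if
$$
\hbox{either}\quad p\geq2\ \hbox{ and }\ (1+\e)q_*\leq q<\infty,
\qquad\hbox{or}\quad p\geq1+\e\ \hbox{ and }\ q=\infty.
$$

\subsection{Main result}

\begin{thm}\label{mr}
For each $\e\in(0,1]$, there is $d_0(\e)$ such that for all $d\geq d_0(\e)$ and all
$\e$-admissible $(p,q)$,
$$
C_{d,p,q}=2^p\kappa_{d,p}.
$$
With this constant, \eqref{FG} is an equality when $\mu=\nu$ and $N$ realizes the maximum defining
$\kappa_{d,p}$. In particular, for such $d,p,q$, for all $\mu$ and all $N\geq1$,
\vip
(i) if $p\geq d/2$, then
$\displaystyle\E[\cT_p(\mu_N,\mu)]\leq\frac{2^{p+d/2}}{\sqrt{2eN}}\,\|\mu\|_q^p$;
\vip
(ii) if $p\leq d/2$, then
$\displaystyle\E[\cT_p(\mu_N,\mu)]\leq4^p\Big(\frac{p}{edN}\Big)^{p/d}\|\mu\|_q^p$.
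\end{thm}

For sample sizes up to a fixed fraction of $2^d$, we identify the worst law for each $N$.

\begin{thm}\label{mr2}
For each $\e\in(0,1]$, there is $\lambda_0>0$ such that for all $d$, all $\e$-admissible $(p,q)$,
all $\mu$ and all $1\leq N\leq\lambda_02^d$,
$$
\E[\cT_p(\mu_N,\mu)]\leq2^p(1-2^{-d})^N\|\mu\|_q^p,
$$
with equality if $\mu=\nu$.
\end{thm}

The lower bound needs no restriction on the parameters, while the upper bound does.

\begin{prop}\label{low}
Let $d\geq1$ and $0<p<q\leq\infty$.

(i) We have $\E[\cT_p(\nu_N,\nu)]\geq2^p(1-2^{-d})^N$ for all $N$, and thus
$C_{d,p,q}\geq2^p\kappa_{d,p}$.

(ii) If $p\leq1$ and $2^\gamma(1-2^{-d})>1$ (for given $p$, this holds for all large $d$), then
$C_{d,p,q}>2^p\kappa_{d,p}$.
\end{prop}

\subsection{Comments}
In its range of validity, Theorem \ref{mr} improves each of the three cases of
\cite[Theorem 1]{f}. The number $\bar\kappa$ of \eqref{Fo}, which exceeds $(2^d/4)^\gamma$, becomes
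$(\gamma2^d/e)^\gamma$. There is no blow-up as $p\to d/2$ and no logarithm at $p=d/2$. Finally,
$\bar\theta$ is replaced by $1$, so that unbounded laws cost nothing more than bounded ones. For
instance, with $p=2$ and $q=4$, the constant of \cite{f} tends to $16\sqrt{21}\simeq73.3$ as
$d\to\infty$, whereas $C_{d,2,4}<16$ for all large $d$.

\vip
Small values of $p$ are covered approximately. By Jensen's inequality,
$C_{d,p,q}\leq(C_{d,p',q})^{p/p'}$ if $p<p'$. Hence for fixed $p<2<q$ and all large $d$,
$$
(1-3\cdot2^{-d})\,4^p\Big(\frac p{ed}\Big)^{p/d}\leq C_{d,p,q}\leq4^p\Big(\frac2{ed}\Big)^{p/d}.
$$
In the same way, taking $p'$ close to $1$ gives $C_{d,1,\infty}=4[(1+o(1))/(ed)]^{1/d}$ as
$d\to\infty$.

\vip
Our results have two limitations. We do not treat the other norms considered in \cite{f}. Also, we
do not compute $d_0(\e)$ and $\lambda_0$, and the value of $d_0(\e)$ that could be extracted from
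the proof would be large. For numerical upper bounds in small dimension, one should still use
\cite{f}.

\subsection{Numerical values in the compact case}
Proposition \ref{low} tells how much room is left by \cite{f} in any given dimension. For $p=2$ and
laws on a cube of side $1$, the relevant quantity is $\sqrt{C_{d,2,\infty}}/2$, which lies between
the two rows below.
\vip
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$d$&$1$&$2$&$3$&$5$&$9$&$100$&$500$\\\hline
$\sqrt{\kappa_{d,2}}$, rounded down&$0.70$&$0.89$&$1.08$&$1.35$&$1.51$&$1.90$&$1.97$\\\hline
\cite[Table 2]{f}&$1.05$&$1.42$&$2.20$&$2.75$&$1.87$&$1.98$&$2.00$\\\hline
\end{tabular}
\end{center}

\subsection{Plan of the paper}
Proposition \ref{low} is proved in Section \ref{slow}, and Section \ref{spre} collects some tools.
Section \ref{sext} shows that $\nu$ is the worst law when $N2^{-d}$ is small or close to $\gamma$,
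which gives Theorem \ref{mr2}. The other sample sizes require an estimate for laws on a box,
established in Section \ref{sbox}. Theorem \ref{mr} is deduced in Section \ref{sconc}.

\section{Lower bounds}\label{slow}
From now on, we write
$$
M=2^d,\qquad\lambda=\frac NM,\qquad\psi_0=\Big(1-\frac1M\Big)^N,\qquad
c(x,y)=\frac{|x-y|^p}{2^p},\qquad\cE=\frac{\E[\cT_p(\mu_N,\mu)]}{2^p}.
$$

\begin{proof}[Proof of Proposition \ref{low}]
If $Y$ has law $\mu$ and is independent of the sample, then
$\cE\geq I(\mu):=\E[\min_{k\leq N}c(X_k,Y)]$. Since $c=1$ between distinct vertices,
$I(\nu)=\psi_0$. As $\|\nu\|_q=1$, this gives (i).

For (ii), the assumption implies that $\kappa_{d,p}$ is realized by some $N\geq2$. Let
$x_0=(0,1,\dots,1)$. Then $c(x_0,v)=h:=2^{-p}\geq1/2$ for two vertices $v$, and $c(x_0,v)=1$ for
the others. The polynomial $t\mapsto I((1-t)\nu+t\delta_{x_0})$ has derivative at $0$
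$$
\Big[h+(1-h)\Big(1-\frac2M\Big)^N-\psi_0\Big]
+N\Big[\Big(1-\frac1M\Big)^{N-1}\Big(1-\frac{2(1-h)}M\Big)-\psi_0\Big],
$$
the brackets corresponding to $Y=x_0$ and to $X_k=x_0$. The second one is nonnegative. The first
one is at least $\frac12+\frac12(1-2/M)^N-\psi_0$, which is positive by strict convexity of $x^N$.
Thus $\cE>\psi_0$ for some law carried by $[-1,1]^d$.
\end{proof}

\section{Preliminary estimates}\label{spre}
By homogeneity, it is enough to prove the upper bounds when $\|\mu\|_q\leq1$. We may also suppose
that $\mu$ has a density. Indeed, replace $X_k$ by $(1-t)X_k+tU_k$, with $U_k$ independent and
uniform on $[-1,1]^d$. This preserves the condition $\|\mu\|_q\leq1$ and, by the triangle
inequality, changes $\cE^{1/p}$ by at most $2t$.

\begin{set}\label{S}
(a) We are given $\e\in(0,1]$, $d\geq2$, an $\e$-admissible pair $(p,q)$, an integer $N\geq1$, and
a law $\mu$ with a density such that $\|\mu\|_q\leq1$. We discard the points with a zero
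coordinate and, if $q=\infty$, those outside $[-1,1]^d$.
\vip
(b) We put $R(x)=|x|$ if $q<\infty$ and $R(x)=1$ if $q=\infty$, as well as $w=R^p$,
$J=(\sqrt w-1)^2$ and $\cJ=\int J\dd\mu$.
\vip
(c) We put $\sigma=\frac{1+\e}{1-\gamma}$, $r=\frac{1+\e/2}{1-\gamma}$ and
$s=\frac{2+\e}{2\gamma+\e}$.
\end{set}

In this setting, $c(x,y)\leq(w(x)+w(y))/2$ and
\begin{equation}\label{rs}
\int w^\sigma\dd\mu\leq1,\qquad\frac1r+\frac1s=1,\qquad r\leq3,\qquad1\leq s\leq\frac3\e,\qquad
s\gamma\leq1-\frac\e4.
\end{equation}
We will use the refined Young inequality of Kittaneh-Manasrah \cite{km}: for $z\geq0$ and
$a\in(0,1)$,
\begin{equation}\label{KM}
z^a\leq az+1-a-\min\{a,1-a\}(\sqrt z-1)^2.
\end{equation}
Taking $z=w^\sigma$ and $a=r/\sigma$, and noting that $(w^{\sigma/2}-1)^2\geq J$, we get
\begin{equation}\label{wr}
\int w^r\dd\mu\leq1-\e\cJ/4.
\end{equation}

For $m\in(0,1]$ and $Z$ binomial with parameters $N$ and $m$, define $\psi(m)$ by
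$$
m\psi(m)=\E[(m-Z/N)_+]=\E[(Z/N-m)_+],
$$
and set $\psi(0)=1$. The next lemma rests on de Moivre's formula for this quantity, see \cite{dz}.
Related bounds are in Berend-Kontorovich \cite{bk}.

\begin{lem}\label{bin}
Let $\Psi(x)=e^{-x}$ for $x\in[0,1)$ and $\Psi(x)=0.41/\sqrt x$ for $x\geq1$.

(i) If $Nm<1$, then $\psi(m)=(1-m)^N$. In all cases, $\psi(m)\leq\Psi(Nm)$.

(ii) The function $\Phi(x)=(ex/\gamma)^\gamma\Psi(x)$ satisfies $\Phi\leq1$, and
$\Phi(x)\leq0.96\,x^{\gamma-1/2}$ for $x\geq1$.
\end{lem}

\begin{proof}
With $P_j=\mathbb P(Z=j)$, we have $(Nm-j)P_j=m(N-j)P_j-m(N-j+1)P_{j-1}$. Summing over
$j\leq k:=\lfloor Nm\rfloor$ gives $\psi(m)=nP_k/N$, where $n=N-k$. This settles the cases $k=0$
and $n=0$. Otherwise, we use that $j!\,e^jj^{-j-1/2}$ decreases in $j$, and we maximize in $m$:
\begin{align*}
\sqrt{Nm}\,\psi(m)=\frac n{\sqrt N}\frac{N!}{k!\,n!}m^{k+1/2}(1-m)^n
&\leq\frac n{\sqrt N}\,\frac{N^{N+1/2}e^{-k}}{k!\,n^{n+1/2}}\,
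\frac{(k+1/2)^{k+1/2}n^n}{(N+1/2)^{N+1/2}}\\
&\leq\frac{(k+1/2)^{k+1/2}e^{-k-1/2}}{k!}=:b_k .
\end{align*}
By concavity, $\log(b_{k+1}/b_k)=\int_{k+1/2}^{k+3/2}\log x\,\dd x-\log(k+1)<0$. Hence
$b_k\leq b_1<0.41$, which proves (i). For (ii), $x^\gamma e^{-x}$ is maximal at $x=\gamma$, and
$0.41(e/\gamma)^\gamma\leq0.41\sqrt{2e}<0.96$.
\end{proof}

We write $\mu^C$ and $\mu_N^C$ for $\mu$ and $\mu_N$ conditioned on a set $C$. Given a countable
partition of $\rd$, one may couple, in each of its elements $C$, the measures $\mu_N^C$ and
$\mu^C$, both multiplied by $\mu_N(C)\land\mu(C)$. What is left of $\mu_N$ and $\mu$ is
\begin{equation}\label{left}
\mu^+=\sum_C(\mu_N(C)-\mu(C))_+\,\mu_N^C\qquad\hbox{and}\qquad
\mu^-=\sum_C(\mu(C)-\mu_N(C))_+\,\mu^C.
\end{equation}
Given $N\mu_N(C)=j\geq1$, $\mu^C_N$ is distributed as the empirical measure of a $j$-sample of
$\mu^C$. Therefore
\begin{equation}\label{rest}
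\E\Big[\frac12\int w\,\dd(\mu^++\mu^-)\Big]=\sum_C\psi(\mu(C))\int_Cw\,\dd\mu,
\end{equation}
and this bounds the mean $c$-cost of any coupling of $\mu^+$ and $\mu^-$.

\section{An extremal property of the vertices}\label{sext}
We work in Setting \ref{S}, with an additional parameter $H\geq1$. For $v\in\{-1,1\}^d$, let $O_v$
be the orthant containing $v$ and let $m_v=\mu(O_v)$. Call $O_v$ {\it light} if $m_v\leq H/M$. Let
$\Omega$ be the union of the light orthants, let $S$ be the union of the sets $O_v\times O_v$ with
$O_v$ light, and put $m_v'=\mu(O_v\cap\Omega)$.

For a point $x$, let $\bar x=x/R(x)\in[-1,1]^d$ and let $v(x)$ be its vector of signs. Its {\it
depth} is $u(x)=1-\min_i|\bar x_i|$. Its {\it target} $t(x)$ is obtained from $v(x)$ by changing
the sign of the first coordinate realizing this minimum. We finally set
$$
U(x,y)=u(x)\lor u(y)\qquad\hbox{and}\qquad G(x,y)=1\land(2-|\bar x-\bar y|).
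$$
The function $U$ will measure what is paid inside an orthant, and $G$ what is saved between two
orthants. The following deterministic lemma compares them.

\begin{lem}\label{graph}
There is a symmetric Borel set $E\subset\Omega^2\setminus S$, all of whose sections have
$\mu$-measure at most $10H/M$, such that
$$
\int_SU\,\dd\mu^{\otimes2}\leq\int_EG\,\dd\mu^{\otimes2}+2\sum_v(m'_v-1/M)^2.
$$
\end{lem}

\begin{proof}
{\it Step 1: definition of $E$.} For $h\in[0,1)$, let $Z_v^h=\{x\in\Omega:t(x)=v,\,u(x)>h\}$. For
$x\in\Omega$, let $F(x)=\mu(Z_{t(x)}^{u(x)})$. The level sets of $u$ are $\mu$-null, so $F$ sends
$\mu|_{Z^h_v}$ to the Lebesgue measure on $[0,\mu(Z_v^h)]$. Put $B=3H/M$, and let $E$ consist of
the pairs $(x,y)\in\Omega^2\setminus S$ satisfying one of the conditions
\begin{gather*}
t(x)=v(y)\hbox{ and }F(x)\leq B;\qquad t(y)=v(x)\hbox{ and }F(y)\leq B;\\
t(x)=t(y)\hbox{ and }|F(x)-F(y)|\leq B.
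\end{gather*}
The sections of $E$ have measure at most $H/M+B+2B=10H/M$.

If $x\in O_v\cup Z_v^h$, then $v_i\bar x_i\in[h-1,1]$ for all $i$. Consequently,
\begin{equation}\label{cl}
G\geq h\quad\hbox{on}\quad(O_v\cup Z_v^h)^2.
\end{equation}
Fix $h\in(0,1)$ and set $E_h=E\cap\{G\geq h\}$. The lemma will follow, by integration in $h$, from
\begin{equation}\label{lev}
\mu^{\otimes2}(S\cap\{U>h\})\leq\mu^{\otimes2}(E_h)+2\sum_v(m'_v-1/M)^2.
\end{equation}
Let $Z'$ be the union of the sets $Z_v^h$ of measure at most $B$, and $Z''$ the union of the other
ones. Each pair in $S\cap\{U>h\}$ has a point in $Z'$ or a point in $Z''$.

\vip
{\it Step 2: the set $Z''$.} The pairs of $S$ with a point in $Z''$ have measure at most
$2H\mu(Z'')/M$. If $x\in Z_v^h\subset Z''$, the points $y\in Z_v^h$ with $|F(x)-F(y)|\leq B$ have
measure at least $B$, of which at most $H/M$ lies in the orthant of $x$. By \eqref{cl}, we conclude
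that $\mu^{\otimes2}(E_h\cap(Z'')^2)\geq2H\mu(Z'')/M$.

\vip
{\it Step 3: the set $Z'$.} Let $b_{v,v'}=\mu(Z'\cap O_v\cap\{t=v'\})$, $a_v=\sum_{v'}b_{v,v'}$ and
$b_v=\sum_{v'}b_{v',v}$. The pairs of $S$ with a point in $Z'$ have measure
$\Sigma_1=\sum_v(2m_v'a_v-a_v^2)$. Consider
$$
E^1=\{(x,y)\in Z'\times\Omega:t(x)=v(y)\},\qquad
E^3=\{(x,y)\in(Z')^2\setminus S:t(x)=t(y)\},
$$
and the image $E^2$ of $E^1$ under exchange of $x$ and $y$. These three sets lie in
$E_h\setminus(Z'')^2$, by \eqref{cl} and because $F\leq B$ on $Z'$. Since $t(x)\neq v(x)$ for all
$x$, $E^3$ meets neither $E^1$ nor $E^2$. Their union thus has measure
$$
\Sigma_2=2\sum_vm'_vb_v-\sum_{v,v'}b_{v,v'}b_{v',v}+\sum_vb_v^2-\sum_{v,v'}b_{v,v'}^2 .
$$
The two double sums add up to $\frac12\sum_{v,v'}(b_{v,v'}+b_{v',v})^2\leq\frac12\sum_v(a_v+b_v)^2$.
As $\sum_va_v=\sum_vb_v$,
$$
\Sigma_2-\Sigma_1\geq\sum_v\Big[2(m'_v-1/M)(b_v-a_v)+\frac12(b_v-a_v)^2\Big]
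\geq-2\sum_v(m_v'-1/M)^2.
$$
Together with Step 2, this gives \eqref{lev}.
\end{proof}

We now reduce the inequality $\cE\leq\psi_0$ to conditions which do not involve $\mu$. Put
$\vartheta=2^{1-p}$, $\alpha=sN/(M-1)$ and, for $z\in[0,M]$,
$$
Q(z)=\frac{\psi(z/M)+\vartheta(1-\psi(z/M))\ind_{\{z>H\}}}{\psi_0},\qquad
\Delta(z)=\frac{\alpha+(1-\alpha)z-zQ(z)^s}s.
$$

\begin{lem}\label{crit}
Let $\beta\in(0,1]$, $\delta\in(0,1/3]$ and $\rho=\lambda H(1+10\beta)$. We have $\cE\leq\psi_0$ as
soon as
\begin{gather}
\beta(1-\rho)(2^p-1)\geq\frac{1+\delta}{1-\delta},\qquad
\frac{44H\lambda\vartheta}\delta\leq\frac{\e\psi_0}{12},\label{c1}\\
\psi_0\Delta(z)\geq(1+\delta)\lambda\vartheta\,(z\ind_{\{z\leq H\}}-1)^2\qquad
\hbox{for all $z\in[0,M]$}.\label{c2}
\end{gather}
\end{lem}

\begin{proof}
Note that $\rho<1$ by \eqref{c1}. Let $g(x,y)=(w(x)+w(y))/2-c(x,y)\geq0$ and $z_v=Mm_v$.

\vip
{\it Step 1: inside the orthants.} We use the construction \eqref{left} for the partition into
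orthants, with the product coupling in each of them. The mean cost in $O_v$, if $m_v>0$, is
$m_v^{-1}(1-\psi(m_v))\int_{O_v^2}c\,\dd\mu^{\otimes2}$. If $O_v$ is light, then $Nm_v<1$ and
$1-\psi(m_v)\leq Nm_v$, so this is at most $N\int_{O_v^2}c\,\dd\mu^{\otimes2}$. Otherwise, we use
that $|x-y|\leq|x|\lor|y|$ on $O_v^2$ to bound it by $\vartheta(1-\psi(m_v))\int_{O_v}w\,\dd\mu$.

\vip
{\it Step 2: between the orthants.} With $E$ as in Lemma \ref{graph}, consider the random measure
$$
\pi(\dd x,\dd y)=\sum_{k=1}^N\delta_{X_k}(\dd x)\,\beta\ind_E(X_k,y)
\prod_{j\neq k}\big[1-\ind_S(X_j,y)-\beta\ind_E(X_j,y)\big]\,\mu(\dd y).
$$
Its first marginal charges only the $X_k\in\Omega$, each with mass at most
$10\beta H/M\leq1/N-H/M$. It is thus dominated by $\mu^+$. The density of its second marginal with
respect to $\mu$ vanishes on the orthants visited by the sample. On the other orthants, where
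$\mu^-=\mu$, it has the form $\sum_ke_k\prod_{j\neq k}(1-e_j)\leq1$ with $e_k\in[0,1]$. So the
second marginal is dominated by $\mu^-$.

We may therefore complete $\pi$ into a coupling of $\mu^+$ and $\mu^-$, with cost at most
$\frac12\int w\,\dd(\mu^++\mu^-)-\int g\,\dd\pi$. By independence, and since
$(1-\rho/N)^{N-1}\geq1-\rho$, we have $\E[\pi]\geq N\beta(1-\rho)\ind_E\,\mu^{\otimes2}$. With
Step 1 and \eqref{rest}, this gives
\begin{equation}\label{two}
\cE\leq\psi_0\sum_vQ(z_v)\int_{O_v}w\,\dd\mu
+N\Big[\int_Sc\,\dd\mu^{\otimes2}-\beta(1-\rho)\int_Eg\,\dd\mu^{\otimes2}\Big].
\end{equation}

{\it Step 3: pointwise bounds.} Take $x,y$ with $R:=R(x)\geq R':=R(y)$, and put
$\bar J=J(x)+J(y)$. We have $|x-y|\leq R'|\bar x-\bar y|+R-R'$, and
$|w-1|\leq J+2\sqrt J\leq\delta+2J/\delta$.

If $(x,y)\in S$, then $|\bar x-\bar y|\leq U$, whence $|x-y|\leq UR+(1-U)(R-R')$ and, by convexity,
$2^pc\leq UR^p+(R-R')^p$. If $q=\infty$, the last term vanishes. If $q<\infty$, then $p\geq2$ and
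it is at most $(R^{p/2}-R'^{p/2})^2\leq2\bar J$. Thus
\begin{equation}\label{pc}
2^pc\leq(1+\delta)U+4\bar J/\delta\qquad\hbox{on $S$}.
\end{equation}

For any pair, $|x-y|/2\leq A-R'G/2$, where $A=(R+R')/2\geq R'$. Using the convexity of $x^p$ three
times,
$$
g\geq A^p-(A-R'G/2)^p\geq R'^p[1-(1-G/2)^p]\geq(1-2^{-p})R'^pG.
$$
Moreover, $R'^pG\geq(1-\delta)G-2\bar J/\delta$ and $(1+\delta)/(1-\delta)\leq2$. By \eqref{c1},
\begin{equation}\label{pg}
2^p\beta(1-\rho)g\geq\frac{1+\delta}{1-\delta}R'^pG\geq(1+\delta)G-4\bar J/\delta.
\end{equation}

{\it Step 4.} The set $S\cup E$ is symmetric, with sections of measure at most $11H/M$, so that
$\int_{S\cup E}\bar J\,\dd\mu^{\otimes2}\leq22H\cJ/M$. By \eqref{pc}, \eqref{pg} and Lemma
\ref{graph}, the second term of \eqref{two} is at most
$$
\frac{44H\lambda\vartheta}\delta\cJ+\frac{(1+\delta)\lambda\vartheta}M
\sum_v(z_v\ind_{\{z_v\leq H\}}-1)^2.
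$$
For the first term, we use $wQ\leq w^r/r+Q^s/s$, then \eqref{wr} and $\sum_vz_v=M$. It is at most
$$
\psi_0\Big[\frac{1-\e\cJ/4}r+\frac1{sM}\sum_vz_vQ(z_v)^s\Big]
\leq\psi_0\Big[1-\frac{\e\cJ}{12}-\frac1M\sum_v\Delta(z_v)\Big].
$$
By \eqref{c1} and \eqref{c2}, the sum of these two bounds does not exceed $\psi_0$.
\end{proof}

By a {\it sequence of data}, we mean a sequence of $(d,p,q,N,\mu)$ as in Setting \ref{S}, with a
common $\e$ and with $d\to\infty$. Limits and $o(1)$ refer to this sequence. The letter $\eta$
denotes positive numbers which may change from line to line but do not depend on the index.

\begin{prop}\label{win}
Consider a sequence of data such that either (a) $\lambda\to0$, or (b) $\lambda$ and $\gamma$ have
a common positive limit. Then eventually $\cE\leq\psi_0$.
\end{prop}

\begin{proof}
We check \eqref{c1} and \eqref{c2}. In both cases, $H$ will be a constant with $\lambda H<1$
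eventually. On $[0,H]$, we then have $Q(z)=[(M-z)/(M-1)]^N$, so that $\Delta(1)=\Delta'(1)=0$ and
\begin{equation}\label{sec}
\Delta''(z)=Q(z)^s\frac N{M-z}\Big(2-\frac{z(Ns-1)}{M-z}\Big).
\end{equation}
Recall also that $s$ is bounded, see \eqref{rs}.

\vip
{\it Case (a).} Take $H=8/(1-2^{-\e})$, $\beta=1$, and $\delta\in(0,1/3]$ such that
$(1+\delta)/(1-\delta)<2^\e$. We have $\rho\to0$, $\psi_0\to1$ and $2^p-1\geq2^\e$, so \eqref{c1}
eventually holds. Note that $(1+\delta)\vartheta\leq(1+\delta)2^{-\e}<1$.

By \eqref{sec}, $\Delta''=(2+o(1))\lambda$ uniformly on $[0,H]$. Hence
$\Delta(z)=(1+o(1))\lambda(z-1)^2$, and \eqref{c2} eventually holds on $[0,H]$. For $z>H$, Lemma
\ref{bin} gives $1-\psi(z/M)\geq\min\{\lambda z,1\}/2\geq\lambda H/2$, so that
$$
\psi_0Q(z)=1-(1-\vartheta)(1-\psi(z/M))\leq1-4\lambda.
$$
Since $\psi_0\geq1-\lambda$, we get $Q(z)\leq1-3\lambda$. As $\alpha=(1+o(1))s\lambda$, it follows
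that $\Delta(z)\geq z[1-\alpha-(1-3\lambda)^s]/s=(2+o(1))\lambda z$, which is enough.

\vip
{\it Case (b).} Here $p\geq\gamma d\to\infty$, so $\vartheta\to0$. Also
$\psi_0=e^{-\gamma}+o(1)$ and $\alpha=s\gamma+o(1)$, where $s\gamma$ stays away from $0$ and $1$.
Take $H=3/2$, $\beta=1/100$ and $\delta=1/3$. Eventually $\rho=1.65\lambda\leq0.9$, and \eqref{c1}
holds.

On $[0,H]$, the last factor in \eqref{sec} is at least $1/2-o(1)$. Thus $\Delta''\geq\eta$ and
$\Delta(z)\geq\eta(z-1)^2$. For $z>H$, Lemma \ref{bin} gives
$\psi(z/M)\leq[\gamma/(e\lambda z)]^\gamma$, whence $Q(z)^s\leq z^{-s\gamma}+o(1)$ uniformly. By
\eqref{KM},
$$
s\Delta(z)\geq s\gamma+(1-s\gamma)z-z^{1-s\gamma}-o(1)z\geq\eta(\sqrt z-1)^2-o(1)z,
$$
which is eventually bounded below by a positive constant on $z>3/2$. Since $\vartheta\to0$,
\eqref{c2} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mr2}]
If no $\lambda_0$ were suitable, there would be counterexamples with $\lambda\to0$, hence with
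$d\to\infty$. By the reduction of Section \ref{spre}, they could be chosen as in Setting \ref{S}.
This contradicts Proposition \ref{win}(a). The equality case follows from Proposition
\ref{low}(i).
\end{proof}

\section{An estimate for laws on a box}\label{sbox}
Let $B$ be a product of $d$ bounded half-open intervals. We call $B$ the {\it cell} of level $0$.
The cells of level $k\geq1$ are obtained by halving those of level $k-1$ in the direction $k$
(modulo $d$). Such successive bisections already appear in \cite{akt}.

\begin{prop}\label{box}
Let $d\geq8$ and $\Gamma_d=1200\,d^5$. Assume that for all $k\geq0$, the cells of level $k$ have
diameter at most $(V2^{-k})^{1/d}$. Then for any law $\mu$ on $B$ and any $N\geq1$,
$$
\E[\cT_{d/2}(\mu_N,\mu)]\leq\Gamma_d\sqrt{V/N}.
$$
\end{prop}

What we shall need is that $\Gamma_d^{1/d}\to1$. The usual coupling pays $\sqrt{V/N}$ at each
level. To avoid this, we replace a long move by many short ones whenever $\mu$ has enough mass
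along the way. The bookkeeping uses a stopping time of Calder\'on-Zygmund type and Kolmogorov's
inequality for the dyadic maximal function.

\begin{proof}
The notation of this proof is local. We set $p=d/2$, $S=\sqrt{V/N}$ and $\xi=\mu_N-\mu$. The case
$N=1$ is trivial, so let $N\geq2$. For a cell $C$, we write $k(C)$ for its level, $\hat C$ for its
parent, $|C|=2^{-k(C)}$, and
$$
\omega(C)=\sqrt{V|C|}\geq({\rm diam}\,C)^p,\qquad D(C)=\max_{P\supset C}\frac{\mu(P)}{|P|},\qquad
\theta(C)=\sqrt{\frac{D(C)|C|}N},
$$
the maximum being over the cells containing $C$, including $C$.

\vip
{\it Step 1: elementary bounds.} If $P\supset C$ and $i=k(C)-k(P)$, then
\begin{equation}\label{anc}
\omega(P)=2^{i/2}\omega(C)\qquad\hbox{and}\qquad\theta(P)\leq2^{i/2}\theta(C).
\end{equation}
The maximal cells $P$ such that $\mu(P)>t^2|P|$ are disjoint, so their sizes $|P|$ add up to at most
$1\land t^{-2}$. They cover the cells with $D(C)>t^2$. Hence, for any family $\mathcal F$ of
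disjoint cells,
\begin{equation}\label{max}
\sum_{C\in\mathcal F}\theta(C)\omega(C)=S\sum_{C\in\mathcal F}|C|\sqrt{D(C)}
\leq S\int_0^\infty(1\land t^{-2})\dd t=2S.
\end{equation}
For a signed measure $\chi$, put $\|\chi\|=\sum_C\omega(C)|\chi(C)|$. For two laws $\mu',\mu''$
carried by a cell $P$,
\begin{equation}\label{tree}
\cT_p(\mu',\mu'')\leq\|\mu'-\mu''\|\leq2\omega(P)\sum_{i\geq1}2^{-i/2}\leq5\omega(P).
\end{equation}
The first inequality is the standard one, see e.g. \cite{wb}. Match as much mass as possible in the
cells of some level $n$, then in those of level $n-1$, and so on. The mass left after level $k$ is
$\frac12\sum_{k(C)=k}|\mu'(C)-\mu''(C)|$, and the part of it matched at level $k-1$ has unit cost
at most $\sqrt2\sqrt{V2^{-k}}$. Then let $n\to\infty$.

\vip
{\it Step 2: stopping.} Let $\ell(P)$ be the least integer $\ell\geq0$ with
$\mu(P)\leq2^{\ell/4}\theta(P)$, and let
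$$
\tau(x)=\min\{k(P)+\ell(P):P\ni x\}.
$$
Since $N\geq2$, we have $1\leq\tau\leq\ell(B)$. The set $\{\tau=k\}$ is a union of cells of level
$k$, which we call {\it leaves} and denote by $L$. They form a finite, non random partition of $B$.
A cell is {\it inner} if it strictly contains a leaf. If $P\ni x$ is inner, then
$\ell(P)\geq\tau(x)-k(P)\geq1$, so $\mu(P)>2^{(\tau(x)-k(P)-1)/4}\theta(P)$. As
$\sum_{j\geq0}2^{-j/4}\leq7$,
\begin{equation}\label{load}
\sum_{P\text{ inner},\,P\ni x}\frac{\theta(P)}{\mu(P)}\leq7\qquad\hbox{for all $x\in B$}.
\end{equation}
Call $P$ {\it active} if it contains a leaf of level $k(P)+\ell(P)$. Every leaf arises in this way.
Distinct active cells with the same value of $\ell$ are disjoint, because $P'\subsetneq P$ would
give $\tau\leq k(P)+\ell<k(P')+\ell$ on $P'$. By \eqref{max},
\begin{equation}\label{leaf}
\sum_L\mu(L)\omega(L)\leq\sum_{P\text{ active}}2^{-\ell(P)/2}\mu(P)\omega(P)
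\leq\sum_{P\text{ active}}2^{-\ell(P)/4}\theta(P)\omega(P)\leq14S.
\end{equation}
For a leaf $L$ and $x\in L$, set $K_x=K_L=\mu^{\hat L}$, and let $\bar\xi=\sum_L\xi(L)K_L$. By
\eqref{tree} and \eqref{leaf},
\begin{equation}\label{loc}
\E\|\xi-\bar\xi\|\leq5\sum_L\E[\mu_N(L)+\mu(L)]\,\omega(\hat L)\leq200S.
\end{equation}

{\it Step 3: segments.} An inner cell $P$ has two children $P^-$ and $P^+=P^-+e_P$. Let
$\Lambda_P$ be the uniform law on $P^-$ and let $\zeta_P=(\xi(P^+)-\xi(P^-))/2$, so that
$\E[\zeta_P^2]\leq\mu(P)/N\leq\theta(P)^2$. If $\bar K_C$ is the Lebesgue average of $K_x$ over
$x\in C$, then
$$
\xi(P^+)\bar K_{P^+}+\xi(P^-)\bar K_{P^-}-\xi(P)\bar K_P=\zeta_P(\bar K_{P^+}-\bar K_{P^-}).
$$
Summing over the inner cells and using $\xi(B)=0$, we find
\begin{equation}\label{haar}
\bar\xi=\sum_{P\text{ inner}}\zeta_P\int(K_{x+e_P}-K_x)\Lambda_P(\dd x).
\end{equation}
Let $L\subset P$ be a leaf and $i=k(L)-k(P)$. Among the $i$ halvings leading from $P$ to $L$,
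exactly $\lceil i/d\rceil$ are in the direction of $e_P$. Hence
\begin{equation}\label{hit}
\Lambda_P(\{x:[x,x+e_P]\hbox{ meets }L\})\leq2^{1-i+i/d}.
\end{equation}
Put $i_0=\lceil4d\log_2(2d)\rceil$. We then have
\begin{equation}\label{i0}
\sum_{i>i_0}2^{-i/8}\leq12(2d)^{-p}\leq\frac1{28}\qquad\hbox{and}\qquad
\sum_{i=1}^{i_0}2^{i/d}\leq\frac{2^{2/d}(2d)^4d}{\log2}\leq28d^5.
\end{equation}
Say that $L$ {\it blocks} $P$ if $i\leq i_0$ or $|\zeta_P|>2^{i/4}\theta(P)$. Say that $(P,x)$ is
{\it free} if $[x,x+e_P]$ meets no leaf blocking $P$. We split \eqref{haar} as
$\bar\xi=\xi'+\xi''$, where $\xi'$ is the contribution of the free pairs.

\vip
{\it Step 4: the blocked pairs.} The expectation of $|\zeta_P|\ind_{\{L\text{ blocks }P\}}$ is at
most $\theta(P)$, and at most $2^{-i/4}\theta(P)$ if $i>i_0$. Both $K_x$ and $K_{x+e_P}$ are carried
by $P$, and $2^{-i}\theta(P)\omega(P)\leq\theta(L)\omega(L)$ by \eqref{anc}. Using \eqref{tree},
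\eqref{hit} and $d\geq8$, and then \eqref{max} and \eqref{i0},
\begin{equation}\label{blo}
\E\|\xi''\|\leq10\sum_L\theta(L)\omega(L)\Big(\sum_{i=1}^{i_0}2^{i/d}+\sum_{i>i_0}2^{-i/8}\Big)
\leq20(28d^5+1)S.
\end{equation}

{\it Step 5: the free pairs.} For $(P,x)$ free, list the leaves $L_0,\dots,L_n$ met by the segment,
from $x$ to $x+e_P$ if $\zeta_P\geq0$ and in the reverse order otherwise. They are distinct, since
leaves are convex. Define
$$
\Pi=\sum_{P\text{ inner}}|\zeta_P|\int\ind_{\{(P,x)\text{ free}\}}
\sum_{j=1}^nK_{L_{j-1}}\otimes K_{L_j}\,\Lambda_P(\dd x).
$$
Its marginals satisfy $\Pi_2-\Pi_1=\xi'$. By \eqref{anc}, \eqref{hit} and \eqref{i0}, the flow
through a leaf $L$ is
\begin{align*}
\phi(L)&:=\sum_{P\supsetneq L}|\zeta_P|\,\Lambda_P(\{x:(P,x)\hbox{ is free and }[x,x+e_P]
\hbox{ meets }L\})\\
&\leq\theta(\hat L)\sum_{i>i_0}2^{i/4}2^{i/2}2^{1-i+i/8}\leq24(2d)^{-p}\theta(\hat L)
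\leq\theta(\hat L)/14.
\end{align*}
A cell is the parent of at most two leaves, so \eqref{load} gives
$\Pi_1\leq\sum_L\phi(L)K_L\leq\mu$. Thus $\tilde\mu=\mu+\xi'$ is a probability measure, which we
couple with $\mu$ by using $\Pi$ and leaving $\mu-\Pi_1$ in place. The closures of $L_{j-1}$ and
$L_j$ intersect, so $|x-y|^p\leq2^{p-1}(\omega(\hat L_{j-1})+\omega(\hat L_j))$ on
$\hat L_{j-1}\times\hat L_j$. By \eqref{anc} and \eqref{max},
\begin{equation}\label{fre}
\cT_p(\tilde\mu,\mu)\leq2^p\sum_L\phi(L)\omega(\hat L)\leq96\,d^{-p}S.
\end{equation}

{\it Step 6.} By convexity, $(a+b)^p\leq(1-1/d)^{1-p}a^p+d^{p-1}b^p\leq2a^p+d^{p-1}b^p$ for
$a,b\geq0$. Since $\mu_N-\tilde\mu=\xi-\bar\xi+\xi''$, the triangle inequality for $\cT_p^{1/p}$ and
\eqref{tree} give
$$
\cT_p(\mu_N,\mu)\leq2\|\xi-\bar\xi\|+2\|\xi''\|+d^{p-1}\cT_p(\tilde\mu,\mu).
$$
By \eqref{loc}, \eqref{blo} and \eqref{fre}, the expectation is at most
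$(1120d^5+452)S\leq\Gamma_dS$.
\end{proof}

\section{Conclusion}\label{sconc}
We return to Setting \ref{S}. With $a=11/10$, we introduce, for $n\in\mathbb Z$,
$$
G_n=\{a^{n-1/2}<R\leq a^{n+1/2}\}\qquad\hbox{and}\qquad
A_n=\Big(\int_{G_n}w^{1/(1-\gamma)}\dd\mu\Big)^{1-\gamma}.
$$
On $G_n$, we have $w\leq a^{(n+1/2)p}$, which we use for $n\leq-1$, and
$w^{1/(1-\gamma)}\leq w^\sigma a^{-(n-1/2)\e p/(1-\gamma)}$, which we use for $n\geq1$. Since
$\int w^\sigma\dd\mu\leq1$, we get
\begin{equation}\label{An}
\sum_nA_n^{1/(1-\gamma)}\leq1\qquad\hbox{and}\qquad A_n\leq a^{-(|n|-1/2)\e p}\quad\hbox{if $n\neq0$}.
\end{equation}
With $\Phi$ as in Lemma \ref{bin}, we also set
$$
\Theta=\sup\Big\{\Big(\frac1M\sum_vz_v^{1-s\gamma}\Phi(\lambda z_v)^s\Big)^{1/s}:
z_v\geq0,\ \sum_vz_v\leq M\Big\},
$$
where $v$ still ranges over $\{-1,1\}^d$.

\begin{prop}\label{gen}
In Setting \ref{S}, if $d\geq8$, then with $\chi_d=\frac{33}{35}(2ed\,\Gamma_d^2)^{1/d}$,
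$$
(e\lambda/\gamma)^\gamma\cE\leq\sum_n(A_n\land\Theta)+\chi_d^p\sum_nA_n.
$$
\end{prop}

To obtain $\lim\chi_d<1$, we cut the cube away from its centre. The benefit of unequal cuts in
nested partitions of an interval goes back to de Bruijn-Erd\H{o}s \cite{be}.

\begin{proof}
{\it Step 1.} Cut each side of $[0,1)^d$ at $4/7$. This produces $M$ boxes $B_v$. Suppose that
$B_v$ has $j$ sides of length $4/7$, and number its directions so that these come first. Its cells
of level $id+l$, with $0\leq l<d$, have diameter $2^{-i}\cdot4/7$ if $l<j$ and $2^{-i}\cdot3/7$
otherwise. Proposition \ref{box} thus applies with
$$
V_v=2^j(4/7)^d+(6/7)^d,\qquad\hbox{and}\qquad\sum_vV_v=2(12/7)^d=2M(6/7)^d.
$$
If $p\leq d/2$, we use Jensen's inequality. If $p>d/2$, we use that ${\rm diam}\,B_v\leq6/7$. In
both cases, for any law $\mu'$ on $B_v$ and any $k\geq1$,
\begin{equation}\label{bv}
\E[\cT_p(\mu'_k,\mu')]\leq(6/7)^{p-d\gamma}(\Gamma_d^2V_v/k)^\gamma.
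\end{equation}

{\it Step 2.} Map $[0,1)^d$ affinely onto $[-a^{n+1/2},a^{n+1/2})^d$, and let $C_{n,v}$ be the
intersection of $G_n$ with the image of $B_v$. Up to a $\mu$-null set, this defines a partition, to
which we apply \eqref{left} with an optimal coupling in each element. Condition on $\mu_N(C_{n,v})$
and use \eqref{bv}, together with $\E[\mu_N(C)^{1-\gamma}]\leq\mu(C)^{1-\gamma}$. The mean $c$-cost
inside $C_{n,v}$ is then at most
$$
a^{(n+1/2)p}(6/7)^{p-d\gamma}(\Gamma_d^2V_v/N)^\gamma\mu(C_{n,v})^{1-\gamma}.
$$
By H\"older's inequality, the sum over $v$ is at most
$$
a^{(n+1/2)p}(6/7)^p(2\Gamma_d^2/\lambda)^\gamma\mu(G_n)^{1-\gamma}
\leq(6a/7)^p(2\Gamma_d^2/\lambda)^\gamma A_n\leq(e\lambda/\gamma)^{-\gamma}\chi_d^pA_n,
$$
where we finally used that $1/d\leq\gamma\leq p/d$.

\vip
{\it Step 3.} The remaining cost is bounded by \eqref{rest}. Fix $n$ and put $z_v=M\mu(C_{n,v})$.
By Lemma \ref{bin},
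$$
(e\lambda/\gamma)^\gamma\sum_v\psi(\mu(C_{n,v}))\int_{C_{n,v}}w\,\dd\mu
\leq\sum_{v:z_v>0}\int_{C_{n,v}}w\,z_v^{-\gamma}\Phi(\lambda z_v)\,\dd\mu.
$$
H\"older's inequality with exponents $1/(1-\gamma)$ and $1/\gamma$ bounds this by $A_n$, because
$\Phi\leq1$. With exponents $r$ and $s$, and by \eqref{wr}, it gives the bound $\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mr}]
By Proposition \ref{low}(i) and \eqref{kap}, only the inequality $C_{d,p,q}\leq2^p\kappa_{d,p}$
remains to be shown. If it failed in arbitrarily large dimensions, there would be a sequence of
data with $\cE>\kappa_{d,p}N^{-\gamma}$. By the definition of $\kappa_{d,p}$ and \eqref{kap}, we
would have
\begin{equation}\label{abs}
\cE>\psi_0\qquad\hbox{and}\qquad\liminf\,(e\lambda/\gamma)^\gamma\cE\geq1.
\end{equation}
Passing to a subsequence, we may assume that $\gamma\to\gamma_\infty\in[0,1/2]$ and
$\lambda\to\lambda_\infty\in[0,\infty]$. Proposition \ref{win} excludes $\lambda_\infty=0$ and
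$\lambda_\infty=\gamma_\infty$. Three cases are left. In the last two, we use that
$\chi_d\to33/35$.

\vip
{\it Case 1: $\gamma_\infty=0$ and $0<\lambda_\infty<\infty$.} Then $\liminf\cE\geq1$ by
\eqref{abs}. Let $N'=N\land\lfloor\lambda_0M\rfloor$. The measure $\mu_N$ is the average of the
empirical measures of the subsamples of size $N'$, and $\cT_p(\cdot,\mu)$ is convex. Theorem
\ref{mr2} therefore gives $\cE\leq(1-1/M)^{N'}\to e^{-(\lambda_\infty\land\lambda_0)}<1$, a
contradiction.

\vip
{\it Case 2: $\gamma_\infty=0$ and $\lambda_\infty=\infty$.} Eventually $\gamma\leq1/4$ and
$\lambda\geq1$. If $z\geq\lambda^{-1/2}$, then $\Phi(\lambda z)\leq\lambda^{-1/8}$ by Lemma
\ref{bin}. If $z<\lambda^{-1/2}$, then $z^{1-s\gamma}\leq\lambda^{-\e/8}$ by \eqref{rs}. Since
$M^{-1}\sum_vz_v^{1-s\gamma}\leq1$ in the definition of $\Theta$, we get
$\Theta^s\leq\lambda^{-1/8}+\lambda^{-\e/8}$, so that $\Theta\to0$.

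By \eqref{An} and since $p\geq1$, the $A_n$ are dominated by a fixed summable sequence. Hence
$\sum_n(A_n\land\Theta)\to0$. Moreover, for each $k$, H\"older's inequality and \eqref{An} give
$\sum_{|n|\leq k}A_n\leq(2k+1)^\gamma\to1$, so that $\limsup\sum_nA_n\leq1$. Proposition \ref{gen}
yields $\limsup\,(e\lambda/\gamma)^\gamma\cE\leq33/35$, which contradicts \eqref{abs}.

\vip
{\it Case 3: $\gamma_\infty>0$ and $\lambda_\infty\neq\gamma_\infty$.} Now $p\to\infty$, so that
$\chi_d^p\to0$ and, by \eqref{An}, $\sum_{n\neq0}A_n\to0$. Proposition \ref{gen} gives
$(e\lambda/\gamma)^\gamma\cE\leq\Theta+o(1)$.

There is $h\in(0,1/2)$ such that, eventually, $|\lambda z-\gamma|\geq h$ whenever $|z-1|\leq h$.
For such $z$, we have $\Phi(\lambda z)\leq1-\eta$. Indeed, $\Phi\leq0.96$ on $[1,\infty)$, while
$\log\Phi(x)=-\gamma[x/\gamma-1-\log(x/\gamma)]$ on $(0,1)$. If $|z-1|>h$, the last term of
\eqref{KM}, used with the exponent $1-s\gamma$, is bounded away from $0$. Altogether,
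$$
z^{1-s\gamma}\Phi(\lambda z)^s\leq s\gamma+(1-s\gamma)z-\eta\qquad\hbox{for all $z\geq0$}.
$$
Averaging over $v$ gives $\Theta^s\leq1-\eta$. Since $s$ is bounded, $\limsup\Theta<1$, which again
contradicts \eqref{abs}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{akt} M. Ajtai, J. Koml\'os, G. Tusn\'ady, On optimal matchings, Combinatorica 4 (1984).
\bibitem{bk} D. Berend, A. Kontorovich, A sharp estimate of the binomial mean absolute deviation
with applications, Statist. Probab. Lett. 83 (2013).
\bibitem{blg} E. Boissard, T. Le Gouic, On the mean speed of convergence of empirical and
occupation measures in Wasserstein distance, Ann. Inst. H. Poincar\'e Probab. Statist. 50 (2014).
\bibitem{be} N.G. de Bruijn, P. Erd\H{o}s, Sequences of points on a circle, Indag. Math. 11 (1949).
\bibitem{ctw} S.N. Cohen, M.N.A. Tegn\'er, J. Wiesel, Bounding quantiles of Wasserstein distance
between true and empirical measure, arXiv:1907.02006.
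\bibitem{dfm} J. Dedecker, A. Fischer, B. Michel, Concentration of the empirical measure in
Wasserstein distance: bounds involving the covering dimension, arXiv:2601.11133.
\bibitem{dss} S. Dereich, M. Scheutzow, R. Schottstedt, Constructive quantization: approximation by
empirical measures, Ann. Inst. H. Poincar\'e Probab. Statist. 49 (2013).
\bibitem{dz} P. Diaconis, S. Zabell, Closed form summation for classical distributions: variations
on a theme of de Moivre, Statist. Sci. 6 (1991).
\bibitem{d} R.M. Dudley, The speed of mean Glivenko-Cantelli convergence, Ann. Math. Statist. 40
(1969).
\bibitem{f} N. Fournier, Convergence of the empirical measure in expected Wasserstein distance: non
asymptotic explicit bounds in $\mathbb R^d$, ESAIM Probab. Stat. 27 (2023), arXiv:2209.00923.
\bibitem{fg} N. Fournier, A. Guillin, On the rate of convergence in Wasserstein distance of the
empirical measure, Probab. Theory Related Fields 162 (2015).
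\bibitem{j} J. Junn\'e, Quantitative $p$-Wasserstein bounds for empirical measures on manifolds:
expectation and concentration, arXiv:2611.33034.
\bibitem{km} F. Kittaneh, Y. Manasrah, Improved Young and Heinz inequalities for matrices, J. Math.
Anal. Appl. 361 (2010).
\bibitem{k} B. Kloeckner, Empirical measures: regularity is a counter-curse to dimensionality,
ESAIM Probab. Stat. 24 (2020), arXiv:1802.04038.
\bibitem{l} J. Lei, Convergence and concentration of empirical measures under Wasserstein distance
in unbounded functional spaces, Bernoulli 26 (2020).
\bibitem{t} M. Talagrand, Matching random samples in many dimensions, Ann. Appl. Probab. 2 (1992).
\bibitem{wb} J. Weed, F. Bach, Sharp asymptotic and finite-sample rates of convergence of empirical
measures in Wasserstein distance, Bernoulli 25 (2019).
\end{thebibliography}

\end{document}
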